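# Extra Vectors and Coordinated Sampling Are Universal for Approximating Inner Products

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Random projections estimate inner products more accurately when each data vector also stores its norm and its inner products with some extra vectors. We determine how much can be gained by storing information of any kind. We allow every sketch made of $b$ arbitrary bits and $k$ exact linear measurements, with any estimator. We allow every error guarantee that remains valid when coordinates shrink or change sign. We prove that any such sketch can be replaced by coordinated sampling of $O(k+b)$ coordinates. The error grows by at most a universal factor, simultaneously for all pairs of vectors and all confidence levels. It follows that a convex program gives a nearly optimal sketch for every dataset. We also show that random projections with extra vectors are optimal on quadratically convex domains, and we characterize the unconditional norms whose inner products have sketches of dimension-free size.

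**INDEX TERMS** Communication complexity, coordinated sampling, inner products, random projections, variance reduction.

## I. INTRODUCTION

Similarity search, kernel methods and join size estimation all require inner products between many pairs of long vectors. The usual remedy is to replace each vector by a short random summary, called a sketch.

Let $x,y\in\mathbb R^p$ be two rows of a data matrix and let $a=x^Ty$. Let $T$ be a $k\times p$ matrix with independent $\mathcal N(0,1/k)$ entries. Li, Kuang, Li and Kang [1] proposed storing, besides $Tx$, the norm of $x$ and its inner products with some fixed extra vectors. These inner products determine $x-x_\perp$, where $x_\perp$ is the component of $x$ orthogonal to the extra vectors. Only $x_\perp^Ty_\perp$ remains unknown, and its estimate $(Tx_\perp)^T(Ty_\perp)$ is unbiased with variance

$$\frac{\|x_\perp\|_2^2\|y_\perp\|_2^2+(x_\perp^Ty_\perp)^2}{k}.\tag{I.1}$$

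The authors of [1] refine this by maximum likelihood. They ask whether more stored information keeps lowering the variance, and how the gain depends on the geometry of the data. We answer these questions without restricting the kind of information stored.

### A. RELATED LITERATURE

Stored norms were used in [2], and extra vectors for sign projections in [3]. Other sketches include AMS [4], CountSketch [5], MinHash [6] and various forms of coordinated sampling [7]–[9]. Bessa et al. [10] and Daliri et al. [11] showed that sampling matches the Euclidean guarantee of random projections, and improves on it for sparse vectors.

Optimality has been proved one guarantee at a time, for example for set intersections [12] and for Euclidean error [13], [14]. Andoni, Błasiok and Filtser [15] studied $x$ in the unit ball of a norm and $y$ in the dual ball. They nearly determined the one-way communication cost for $\ell_\alpha$ norms. For symmetric norms that do not contain $\ell_\infty^m$, they gave a one-way protocol with $m^{O(\log\log m)}\log^2p$ bits.

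Theorems that reduce all algorithms to one form are known for turnstile streams [16] and for distance sketches in normed spaces [17]. We know of no such theorem for inner products.

### B. APPROXIMATING INNER PRODUCTS BY COORDINATED SAMPLING

Let $U_1,\dots,U_p$ be shared independent uniform variables on $[0,1]$. Given probabilities $\pi(x)\in[0,1]^p$, the vector $x$ stores the entry $(j,x_j,\pi_j(x))$ whenever $U_j\le\pi_j(x)$. The vector $y$ does the same with probabilities $\pi'(y)$. With $\rho_j=\min\{\pi_j(x),\pi'_j(y)\}$, the estimate is

$$\hat a=\sum_{j:\,U_j\le\rho_j}\frac{x_jy_j}{\rho_j}.\tag{I.2}$$

If $\pi_j(x)=1$, the inner product of $x$ with the basis vector $e_j$ is always stored. Such an $e_j$ is an extra vector chosen for $x$ alone. The remaining coordinates undergo a random coordinate projection.

**Proposition 1 ([11]):** Let $\pi_j(x)=\pi'_j(x)=\min\{1,nx_j^2/\|x\|_2^2\}$, and let $J$ be the common support of $x$ and $y$. Then $\hat a$ is unbiased and
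$$\operatorname{Var}(\hat a)\le\frac2n\max\{\|x_J\|_2^2\|y\|_2^2,\ \|x\|_2^2\|y_J\|_2^2\}.$$

### C. FROM EXTRA VECTORS TO ARBITRARY STORED INFORMATION

Proposition 1 compares one sampling rule with one competitor. We compare sampling with all competitors of the following form.

**Definition 2:** A *sketch of size* $n=k+b\ge1$ uses a shared random seed $\omega$. Its encoder stores an arbitrary string $B=B(x,\omega)\in\{0,1\}^b$ and the exact vector $S_{B,\omega}x$, where $S_{B,\omega}$ is any $k\times p$ matrix. Its estimator is any function of $\omega$ and of what is stored for $x$ and $y$. The two vectors may use different encoders, and all maps are measurable.

Let $[x]=\{x':|x'_j|\le|x_j|\text{ for all }j\}$. The sketch is *$(\varepsilon,\delta)$-accurate at $(x,y)$* if, for each $x'\in[x]$ and $y'\in[y]$, its error on $(x',y')$ exceeds $\varepsilon$ with probability at most $\delta$.

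The bits may hold rounded norms, hash values or a quantized vector. They may also select extra vectors from a dictionary. The whole scheme may be tailored to the dataset.

Any error bound that is nondecreasing in the numbers $|x_j|,|y_j|$ gives accuracy in this sense. Examples are bounds by weighted $\ell_\alpha$ norms or tail norms, and the bound of Proposition 1. Another is the bound $2\|x_\perp\|_2^2\|y_\perp\|_2^2/k$ on (I.1), in an orthonormal basis containing the extra vectors.

Some condition of this kind is necessary. On $\{-1,1\}^p$, the unbiased estimate $p-\frac12\|Tx-Ty\|_2^2$ has variance zero at $x=y$, which (I.2) achieves only by storing every coordinate. Gains that arise only for nearly parallel vectors are therefore outside our scope.

### D. OUR RESULTS

Our main result is Theorem 8. Every sketch of size $n$ is matched, up to a universal factor in the error, by sampling $O(n)$ coordinates. One choice of probabilities works for all pairs and all confidence levels. Each coordinate is sampled according to the information that the sketch holds about its sign. Theorem 4 gives small constants for unbiased sketches, and Theorem 9 covers nonnegative data and other similarities.

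Section III gives the consequences. Theorem 10 computes a nearly optimal sketch for any dataset, and Theorem 11 identifies domains on which the method of [1] is optimal. Theorem 12 improves the quasi-polynomial bound of [15] to a polynomial one and extends it to all unconditional norms. It also determines when the sketch size can be independent of the dimension. Theorem 13 shows that linear sketches, unlike sampling, are not universal.

### E. NOTATION

- $C$ is a universal constant whose value may change. It is taken to be an integer when used in a subscript.
- $x\circ y$ is the coordinatewise product, and $w=|x\circ y|$.
- $x_J$ is $x$ with the coordinates outside $J$ set to zero, and $\xi_{<j}=(\xi_1,\dots,\xi_{j-1})$.
- $|\pi|=\sum_j\pi_j$ is the expected number of stored entries.
- $I(\cdot\,;\cdot)$ is mutual information in nats.

## II. REPLACING A SKETCH BY A SAMPLE

An exact real number can carry infinitely many bits. Our first lemma shows that a linear measurement still reveals little about the signs of a random point of $[x]$.

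**Lemma 3:** Let $s$ be uniform on $[-1,1]^p$ and let $\xi=\operatorname{sgn}(s)$. Let $V$ consist of $\omega$ and of what a sketch of size $n$ stores for $s\circ x$. Then $I(\xi;V)\le2n$.

### A. UNBIASED ESTIMATORS

**Theorem 4:** For every sketch of size $n$ there are probabilities with $|\pi(x)|,|\pi'(y)|\le16n/3$ and the following property. Whenever the sketch is unbiased with variance at most $\varepsilon^2$ throughout $[x]\times[y]$, the estimate $\hat a$ is unbiased and $\operatorname{Var}(\hat a)\le6\varepsilon^2$.

If $k=0$, the bounds $16n/3$ and $6\varepsilon^2$ can be replaced by $(2\ln2)b$ and $2\varepsilon^2$.

### B. ARBITRARY ESTIMATORS

Maximum likelihood estimators and medians are biased, and a biased estimator may ignore small coordinates altogether. The next definition allows for this.

**Definition 5:** Probabilities $\pi$ *serve* $w\in[0,\infty)^p$ *at level* $(\varepsilon,t)$ if

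$$\Phi(w,\pi):=\sum_{j:\ \pi_j<1,\ w_j>0}\frac{w_j^2}{w_j+\pi_j\varepsilon/t}\le\varepsilon.\tag{II.3}$$

A coordinate stored exactly contributes nothing to $\Phi$. A coordinate never sampled contributes its full weight $w_j$. Condition (II.3) is preserved if $\varepsilon$ or any $\pi_j$ increases, or if $t$ or any $w_j$ decreases. Raising all probabilities to at least $1/p$ costs at most one entry, and we do so before sampling.

For high confidence we use a median of means computed from the same stored entries. For each $j$, extend $-\ln(1-U_j)$ to a unit-rate Poisson process having this first point. Let $N_{ij}$ count its points in $((i-1)\rho_j/t,\ i\rho_j/t]$, and put

$$\hat a^{(i)}=\sum_{\rho_j=1}x_jy_j+\sum_{\rho_j<1}\frac{tN_{ij}}{\rho_j}\,x_jy_j,\qquad \tilde a_t=\operatorname*{median}_{1\le i\le t}\hat a^{(i)}.\tag{II.4}$$

If $N_{ij}>0$, then $U_j\le\rho_j$, so both vectors have stored coordinate $j$.

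**Lemma 6:** Suppose that $\pi(x)$ and $\pi'(y)$ both serve $|x\circ y|$ at level $(\varepsilon,t)$, where $t\ge1$ is an integer. Then
$$E|\hat a-a|\le6\varepsilon,\qquad E(\tilde a_5-a)^2\le C\varepsilon^2,\qquad P(|\tilde a_t-a|>192\varepsilon)\le e^{-t}.$$

The central step is the converse: every accurate summary yields probabilities satisfying (II.3).

**Lemma 7:** Let $s$ be uniform on $[-1,1]^p$ or on $\{-1,1\}^p$. Let $\xi=\operatorname{sgn}(s)$, and let $V$ be jointly distributed with $s$. Define

$$\iota_j=I(\xi_j;V\mid\xi_{<j}),\qquad \pi_j=\begin{cases}\iota_j,&\iota_j\le1/576,\\ 1,&\text{otherwise.}\end{cases}\tag{II.5}$$

Then $|\pi|\le576\,I(\xi;V)$. Further, let $w\in[0,\infty)^p$, let $\varepsilon>0$, and let $t\ge1$ be an integer. Suppose that some function $\hat Z$ satisfies, for every $\sigma\in\{-1,0,1\}^p$,

$$P\Big(\Big|\hat Z(V,\sigma)-\sum_js_j\sigma_jw_j\Big|>\varepsilon\ \Big|\ s\Big)\le e^{-8t}\quad\text{almost surely.}\tag{II.6}$$

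Then $\pi$ serves $w$ at level $(2605\,\varepsilon,t)$.

The probabilities (II.5) do not involve $w$, $\varepsilon$ or $t$. This is why one sample handles every partner $y$ and every confidence level.

**Theorem 8:** For every sketch of size $n$ there are positive probabilities with $|\pi(x)|,|\pi'(y)|\le Cn$, each depending only on its own vector and encoder, such that the following holds. Let $x,y\in\mathbb R^p$, $\varepsilon>0$, $0<\delta\le1/3$ and $t=\lceil\ln(1/\delta)\rceil$. If the sketch is $(\varepsilon,\delta)$-accurate at $(x,y)$, then:

1. $\pi(x)$ and $\pi'(y)$ serve $|x\circ y|$ at level $(C\varepsilon,t)$;
2. $\hat a$ is unbiased, $E|\hat a-a|\le C\varepsilon$, and $E(\tilde a_5-a)^2\le C\varepsilon^2$;
3. $P(|\tilde a_t-a|>C\varepsilon)\le\delta$.

### C. NONNEGATIVE DATA AND OTHER SIMILARITIES

Sketches such as MinHash do not accept negative coordinates. For them, deletions can replace sign changes. A *record* assigns values to a subset of the keys $1,\dots,p$. For $m\ge2$ records and arbitrary real functions $f_j$, let
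$$F(x^1,\dots,x^m)=\sum_{j\text{ present in all records}}f_j(x^1_j,\dots,x^m_j).$$
Examples are intersection sizes, histogram intersections and aggregates over a join on a common key. In (II.4), replace $x_jy_j$ by the $j$th term of $F$, and let $\rho_j$ be the least of the $m$ probabilities.

**Theorem 9:** For every $b$-bit sketch of records, $b\ge1$, there are probabilities summing to at most $Cb$ per record with the following property. Suppose that the sketch estimates $F$ within $\varepsilon$, with failure probability at most $\delta\le1/3$, on each tuple obtained by deleting keys from $x^1,\dots,x^m$. Then for $t=\lceil\ln(1/\delta)\rceil$,
$$P\big(|\tilde a_t-F(x^1,\dots,x^m)|>Cm\varepsilon\big)\le\delta.$$

## III. THE OPTIMAL SKETCH AND THE GEOMETRY OF THE DATA

### A. COMPUTING THE PROBABILITIES

Theorem 8 reduces the search over all sketches to a search over probabilities. Fix a dataset $\mathcal D$, tolerances $\varepsilon_{xy}=\varepsilon_{yx}>0$ and a failure probability $\delta\le1/3$. Let $t=\lceil\ln(1/\delta)\rceil$.

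**Procedure 1** Computing $\pi(x)$

1. Let $\kappa(x)$ be the minimum of $\sum_j(h_j+r_j)$ over $h\in[0,1]^p$ and $r\ge0$, subject to
$$\sum_{j:\,x_jy_j\ne0}\frac{(1-h_j)^2x_j^2y_j^2}{|x_jy_j|+r_j\varepsilon_{xy}/t}\le\varepsilon_{xy}\quad\text{for all }y\in\mathcal D.\tag{III.7}$$
2. If $h_j\ge1/2$, make $e_j$ an extra vector of $x$ by setting $\pi_j(x)=1$.
3. Otherwise set $\pi_j(x)=\min\{1,r_j+1/p\}$.

For finite $\mathcal D$, step 1 is a second-order cone program.

**Theorem 10:** A sketch that is $(\varepsilon_{xy}/C,\delta)$-accurate at every pair in $\mathcal D$ has size at least $\sup_x\kappa(x)/C$. Conversely, Procedure 1 gives $|\pi(x)|\le2\kappa(x)+1$, and for each pair the error of $\tilde a_t$ is at most $C\varepsilon_{xy}$ with probability at least $1-\delta$. With the same probabilities, this bound holds throughout $[x]\times[y]$.

For integer data bounded by $L$, an entry takes $O(\log(2pL))$ bits once its probability is rounded up to a power of two. So $\kappa$ determines the optimal storage up to this word length and a constant factor in the tolerance.

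### B. WHEN COMMON EXTRA VECTORS ARE OPTIMAL

In [1], all data vectors share the same extra vectors. Following [21], call a compact set $\mathcal D$ *quadratically convex* if $[x]\subseteq\mathcal D$ for every $x\in\mathcal D$ and $\{x\circ x:x\in\mathcal D\}$ is convex. Examples are centered ellipsoids in their principal axes, boxes, and weighted $\ell_\alpha$ balls with $\alpha\ge2$. Put
$$d_m=\min_{|H|\le m}\ \max_{x\in\mathcal D}\|x_{H^c}\|_2 .$$
By (I.1), $m$ extra vectors and $m$ Gaussian projections give root mean squared error at most $\sqrt2\,d_m^2/\sqrt m$.

**Theorem 11:** Let $\mathcal D$ be quadratically convex. If a sketch of size $n$ has error at most $\varepsilon$ with probability at least $2/3$ on each pair in $\mathcal D$, then $\varepsilon\ge d_{Cn}^2/(C\sqrt n)$.

On these domains, no stored information improves on extra vectors beyond constant factors in size and worst-case error.

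### C. A NORM AND ITS DUAL

Let $N$ be a norm on $\mathbb R^p$ with dual norm $N^*$. A sketch *has error $\varepsilon$ for $N$* if its error is at most $\varepsilon$ with probability at least $2/3$ whenever $N(x)\le1$ and $N^*(y)\le1$. The norm is *unconditional* if it is invariant under sign changes of the coordinates. In that case define
$$\theta_m(N)=\sup\Big\{\min_{i\le m}N(z_i):\ z_1,\dots,z_m\text{ disjointly supported},\ N\Big(\sum_iz_i\Big)\le1\Big\}$$
and $\theta_m=\max\{\theta_m(N),\theta_m(N^*)\}$. If $\theta_m(N)>1/2$, then $N$ contains $\ell_\infty^m$ with distortion less than $2$.

**Theorem 12:** Let $N$ be unconditional and $n\ge1$.

1. Every sketch of size $n$ has error at least $\theta_{Cn}/C$ for $N$.
2. Sampling $2n+1$ entries on average gives error at most
$$\frac C{\sqrt n}\sum_{i=1}^n\frac{\theta_i}{\sqrt i}.\tag{III.8}$$
The same bound is achieved with $Cn\log(2n)$ bits, whatever the dimension $p$.
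3. If $\theta_m\le1/2$, then $(C/\varepsilon)^{\max\{3,\log_2m\}}$ entries suffice for every $0<\varepsilon<1$.

Hence a family of unconditional norms has sketches of bounded size at every accuracy if and only if $\theta_m\le1/2$ throughout the family for some $m$.

If $y$ is known in full, only $\theta_i(N)$ enters parts 2 and 3. After scaling so that $N(e_j)=1$, each entry takes $O(\log(p/\varepsilon))$ bits. At constant error this gives $m^{O(1)}\log p$ bits for all unconditional norms without $\ell_\infty^m$, compared with $m^{O(\log\log m)}\log^2p$ for symmetric norms in [15].

For $N=\ell_\alpha$ with $1<\alpha<\infty$ and $\alpha\ne2$, put $\gamma=\max\{\alpha,\alpha/(\alpha-1)\}$. Then $\theta_m=m^{-1/\gamma}$ for $m\le p$, so $O_\gamma(\varepsilon^{-\gamma}\log(2/\varepsilon))$ bits suffice for both vectors. The exponent is optimal by part 1, or by the lower bound of [15]. The qualitative existence of dimension-free sketches can also be deduced from Pisier's work on interpolation with Hilbert space [23].

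Without stored bits, the picture is different for every norm.

**Theorem 13:** Let $N$ be any norm, at Banach–Mazur distance $D$ from the Euclidean norm. A sketch with $b=0$ and error $1/10$ for $N$ has $k\ge D/(C\ln 2D)$. For $N=\ell_\alpha$ as above, it has $k\ge p^{1-2/\gamma}/(C\gamma)$.

In suitable coordinates, $O(D^2)$ Gaussian projections achieve error $1/10$. They are therefore within roughly a square of every linear sketch. Sampling can do far better: for $\ell_3$ it needs $O(1)$ entries, while linear sketches need $\Omega(p^{1/3})$ measurements.

## IV. CONCLUSION AND FUTURE WORK

For guarantees that survive shrinking coordinates and changing their signs, any stored information can be replaced by two ingredients. These are extra vectors chosen for each data vector, and a coordinated sample of the remaining coordinates. Designing a nearly optimal sketch then becomes a convex problem.

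The constants in Theorem 8 are large, and we have run no numerical experiments. It remains open to determine the optimal number of bits without a logarithmic gap. It also remains open to find universal schemes for nearly parallel vectors, and for domains with no preferred coordinates.

## APPENDICES

### APPENDIX A. PROOF OF LEMMA 3

*Proof:* 1. Since $\omega$ is independent of $s$, it suffices to prove the bound for fixed $\omega$. For each string $B$, let $A_B$ have $k_B\le k$ orthonormal rows spanning the row space of $S_{B,\omega}\operatorname{diag}(x)$. The stored data are a function of $(B,A_Bs)$.

2. Ball [20] proved that a section of a unit cube of codimension $l$ has volume at most $2^{l/2}$. Given $\xi$, the vector $s$ is uniform on a unit cube. So the conditional density of $(B,A_Bs)$ is at most $2^{k/2}$.

Mutual information is at most the mean relative entropy of this conditional law from any fixed law. Taking the law with density $2^{-b}(4\pi)^{-k_B/2}e^{-\|z\|_2^2/4}$ at $(B,z)$ gives
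$$I(\xi;V)\le b\ln2+\tfrac k2\ln(8\pi)+\tfrac14E\|A_Bs\|_2^2 .$$

3. Let $A$ be a fixed matrix with at most $k$ orthonormal rows, and let $g$ be standard Gaussian. By Hoeffding's lemma,
$$Ee^{\|As\|_2^2/4}=Ee^{g^TAs/\sqrt2}\le Ee^{\|g\|_2^2/4}\le2^{k/2}.$$
Summing over the $2^b$ strings and using Jensen's inequality gives $\frac14E\|A_Bs\|_2^2\le b\ln2+\frac k2\ln2$. Hence $I(\xi;V)\le2b\ln2+\frac k2\ln(16\pi)\le2n$. ∎

### APPENDIX B. PROOF OF THEOREM 4

*Proof:* 1. A sign with mean $u$ has relative entropy
$$\psi(u)=\sum_{l\ge1}\frac{u^{2l}}{2l(2l-1)}$$
from a uniform sign. In particular,

$$\psi(u)\ge u^2/2,\qquad\psi(\beta u)\le\beta^2\psi(u)\quad(0\le\beta\le1).\tag{B.9}$$

With $s,\xi,V$ as in Lemma 3, put $\mu_j=E\big(E[\xi_j\mid V]\big)^2$ and $\pi_j(x)=\min\{1,4\mu_j/3\}$. The signs are independent, so
$$\sum_j\mu_j\le2\sum_jI(\xi_j;V)\le2I(\xi;V)\le4n.$$

2. Change the signs of $y$ to obtain $\bar y$ with $x\circ\bar y=w$. For $\sigma\in\{-1,1\}^p$, let $\hat Z(V,\sigma)$ be the sketch's estimate for the pair $(s\circ x,\sigma\circ\bar y)$. Its target is $\sum_js_j\sigma_jw_j$.

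Put $g_j=2^{-p}\sum_\sigma\sigma_j\hat Z(V,\sigma)$, which is a function of $V$. Unbiasedness gives $E[g_j\mid s]=s_jw_j$. Bessel's inequality in $\sigma$ gives $\sum_jE(g_j-s_jw_j)^2\le\varepsilon^2$.

3. By Cauchy–Schwarz, $w_j/2=E[g_j\xi_j]\le(\mu_jEg_j^2)^{1/2}$. Thus $w_j>0$ implies $\pi_j>0$, and
$$E(g_j-s_jw_j)^2=Eg_j^2-\frac{w_j^2}3\ge\frac{w_j^2}3\Big(\frac1{\pi_j}-1\Big).$$
So $\sum_jw_j^2(1/\pi_j-1)\le3\varepsilon^2$. Define $\pi'(y)$ symmetrically. Then $\hat a$ is unbiased and $\operatorname{Var}(\hat a)=\sum_jw_j^2(1/\rho_j-1)\le6\varepsilon^2$.

4. If $k=0$, take $s=\xi$ and $\pi_j=\mu_j$. Now $I(\xi;V)\le b\ln2$, $E[g_j\xi_j]=w_j$ and $Es_j^2=1$. The same steps give the improved constants. ∎

### APPENDIX C. PROOF OF LEMMA 6

*Proof:* 1. Let $\lambda=\varepsilon/t$. Each $\rho_j$ equals $\pi_j$ or $\pi'_j$, so $\Phi:=\Phi(w,\rho)\le2\varepsilon$. On the coordinates with $\rho_j<1$ and $w_j>0$, put $\beta_j=w_j/(w_j+\lambda\rho_j)$. Then

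$$\sum_j\beta_jw_j=\Phi,\qquad(1-\beta_j)w_j=\lambda\rho_j\beta_j,\qquad\sum_j\rho_j\beta_j^2\le\Phi/\lambda.\tag{C.10}$$

2. The error of $\hat a$, and that of each $\hat a^{(i)}$, has the form $\sum_jw_jD_j$ over these coordinates. The $D_j$ are independent, with $ED_j=0$, $E|D_j|\le2$ and $ED_j^2\le t/\rho_j$. Split $w_j$ into $\beta_jw_j$ and $(1-\beta_j)w_j$. By (C.10),
$$E\Big|\sum_jw_jD_j\Big|\le2\Phi+\sqrt{t\lambda\Phi}\le6\varepsilon.$$

3. The $\hat a^{(i)}$ are independent, and each errs by more than $192\varepsilon$ with probability at most $1/32$. At least half of them do so with probability at most $2^t32^{-t/2}\le e^{-t}$.

4. The probabilities also serve $w$ at level $(5\varepsilon,5)$. Hence $P(|\tilde a_5-a|>u)\le10(30\varepsilon/u)^3$, and integration bounds the mean squared error. ∎

### APPENDIX D. PROOF OF LEMMA 7

Steps 2 and 3 give a coordinate-weighted form of the strong data processing argument used for correlation estimation in [18]. The split in steps 4 and 5 is suggested by Montgomery-Smith's description of Rademacher sums [19].

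*Proof:* 1. The chain rule gives $\sum_j\iota_j=I(\xi;V)$, which proves the bound on $|\pi|$. With $m_j=E[\xi_j\mid V,\xi_{<j}]$, we have $\iota_j=E\psi(m_j)$. Let $G=\{j:\pi_j<1\}$.

2. Fix $J\subseteq G$ and $\beta\in[0,1]^J$ with $\sum_J\beta_j^2\iota_j\le t$. Let $\tau_j$ be independent signs with means $\beta_j$, independent of $(s,V)$. Put $\sigma_j=\xi_j\tau_j$ on $J$ and $\sigma_j=0$ elsewhere. Call the resulting law $P_\beta$, and write $P_0$ for the case $\beta=0$.

Under both laws, $\sigma$ is uniform on $\{-1,1\}^J$. Under $P_0$ it is also independent of $V$. So the relative entropy of $(V,\sigma)$ under $P_\beta$ from its law under $P_0$ is

$$\begin{aligned}I(\sigma;V)&=\sum_JI(\sigma_j;V,\sigma_{<j})\le\sum_JI(\sigma_j;V,\xi_{<j})\\&=\sum_JE\psi(\beta_jm_j)\le\sum_J\beta_j^2\iota_j\le t.\end{aligned}\tag{D.11}$$

The first inequality holds because $\sigma_{<j}$ is obtained from $\xi_{<j}$ by independent noise. The second is (B.9).

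3. We claim that

$$\sum_J\beta_jw_j\le12\sqrt t\,\|w_J\|_2+4\varepsilon.\tag{D.12}$$

Write $v=\|w_J\|_2$ and $Z=\sum_js_j\sigma_jw_j=\sum_J|s_j|\tau_jw_j$. Under both laws, $\sigma$ and $V$ are conditionally independent given $s$. By (II.6), $|\hat Z-Z|\le\varepsilon$ except with probability $e^{-8t}$.

Let $A$ be the event $\hat Z(V,\sigma)>4\sqrt t\,v+\varepsilon$. Hoeffding's inequality gives $P_0(A)\le2e^{-8t}\le e^{-7t}$. By (D.11) and data processing,
$$P_\beta(A)\le\frac{t+\ln2}{7t}<\frac14 .$$

Under $P_\beta$, the variable $Z$ has mean at least $\frac12\sum_J\beta_jw_j$ and variance at most $v^2$. It falls more than $2v$ below its mean with probability at most $1/4$. So with positive probability
$$\tfrac12\sum_J\beta_jw_j-2v-\varepsilon\le\hat Z\le4\sqrt t\,v+\varepsilon,$$
and (D.12) follows.

4. Let $J_1$ index the $t$ largest weights in $G$, or all of $G$ if $|G|<t$. Put $W=\sum_{J_1}w_j$. We show that $W\le9\varepsilon$.

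Let $s'$ be a conditionally independent copy of $s$ given $V$, with signs $\xi'$. For $j\in G$, Jensen's inequality and (B.9) give
$$P(\xi_j\ne\xi'_j)=\tfrac12\Big(1-E\big(E[\xi_j\mid V]\big)^2\Big)\ge\tfrac12-\iota_j>0.49 .$$
On this event, $|s_j-s'_j|=|s_j|+|s'_j|$. The integral of $|s_j|$ over an event of probability $u$ is at least $u^2/2$, and the same holds for $|s'_j|$. Hence $E|s_j-s'_j|\ge0.24$.

Apply (II.6) to $(s,V)$ and to $(s',V)$, for all sign patterns on $J_1$. All these estimates are accurate except with probability $2^{t+1}e^{-8t}<0.002$. When they are, the pattern matching the signs of $s-s'$ shows that $\sum_{J_1}w_j|s_j-s'_j|\le2\varepsilon$. This sum never exceeds $2W$. Taking expectations gives $0.24W\le2\varepsilon+0.004W$, so $W\le9\varepsilon$.

5. Let $J_2=G\setminus J_1$ and $v=\|w_{J_2}\|_2$. By step 4, $w_j\le9\varepsilon/t$ on $J_2$.

Suppose that $\sqrt t\,v>216\varepsilon$. Then $\beta_j=24\sqrt t\,w_j/v$ lies in $[0,1]$ on $J_2$, and $\sum_{J_2}\beta_j^2\iota_j\le t$. So (D.12) gives $24\sqrt t\,v\le12\sqrt t\,v+4\varepsilon$, a contradiction. Thus $\sqrt t\,v\le216\varepsilon$.

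6. Put $\varepsilon'=(9+12\cdot216+4)\varepsilon=2605\,\varepsilon$. Steps 3 to 5 show that

$$\beta\in[0,1]^G,\quad\sum_G\pi_j\beta_j^2\le t\quad\Longrightarrow\quad\sum_G\beta_jw_j\le\varepsilon'.\tag{D.13}$$

Let $\Phi$ be the sum (II.3) at level $(\varepsilon',t)$. Take $\beta_j=w_j/(w_j+\pi_j\varepsilon'/t)$, with $\beta_j=0$ if $w_j=0$. As in (C.10), $\sum_G\beta_jw_j=\Phi$ and $\sum_G\pi_j\beta_j^2\le t\Phi/\varepsilon'$.

If $\Phi>\varepsilon'$, applying (D.13) to $\sqrt{\varepsilon'/\Phi}\,\beta$ gives $\sqrt{\varepsilon'\Phi}\le\varepsilon'$, which is false. Hence $\Phi\le\varepsilon'$. ∎

### APPENDIX E. PROOF OF THEOREM 8

*Proof:* 1. Run $361$ independent copies of the sketch and take the median estimate. This is a sketch of size $361n$. For $\delta\le1/3$ we have $4\delta(1-\delta)\le\delta^{1/10}$. So a failure probability of at most $\delta$ becomes at most $(4\delta(1-\delta))^{361/2}\le\delta^{18}$. Since $t\le2\ln(1/\delta)$,

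$$4\delta^{18}\le\delta^{16}\le e^{-8t}.\tag{E.14}$$

2. For each $x$, take $s$ and $V$ as in Lemma 3 for the repeated sketch, and define $\pi(x)$ by (II.5). Define $\pi'(y)$ in the same way from the second encoder. Lemmas 3 and 7 bound both sums by $Cn$.

3. Suppose that the sketch is $(\varepsilon,\delta)$-accurate at $(x,y)$, and take $\bar y$ as in Appendix B. For $\sigma\in\{-1,0,1\}^p$, the pair $(s\circ x,\sigma\circ\bar y)$ lies in $[x]\times[y]$. The repeated estimate for this pair is a function of $(V,\sigma)$, and it satisfies (II.6) by (E.14).

Lemma 7 gives part 1 for $\pi(x)$, and the argument for $\pi'(y)$ is symmetric. After raising the probabilities to at least $1/p$, Lemma 6 gives parts 2 and 3. ∎

### APPENDIX F. PROOF OF THEOREM 9

*Proof:* 1. Repeat the sketch as in Appendix E. Fix a record $x^i$ and let $s$ be uniform on $\{-1,1\}^p$. Split $x^i$ into two records according to the signs $s_j$. Let $V$ consist of $\omega$ and the sketches of both parts. Then $I(s;V)\le Cb$, and (II.5) defines the probabilities of $x^i$.

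2. Let $u_j$ be the $j$th term of $F$, taken to be zero if key $j$ is missing from some record. Put $w_j=|u_j|$. Given $\sigma$, restrict one other record to the keys with $\sigma_ju_j>0$, and separately to those with $\sigma_ju_j<0$.

Then $\sum_js_j\sigma_jw_j$ is a signed sum of four values of $F$ on tuples obtained by deletion. By (E.14), condition (II.6) holds with $4\varepsilon$ in place of $\varepsilon$.

3. By Lemma 7, each record serves $w$ at level $(\varepsilon',t)$ with $\varepsilon'=C\varepsilon$. So $\Phi(w,\rho)\le m\varepsilon'$, and steps 2 and 3 of Appendix C finish the proof. ∎

### APPENDIX G. PROOF OF THEOREM 10

*Proof:* 1. Given the sketch, Theorem 8 provides $\pi(x)$ with $|\pi(x)|\le Cn$ that serves every $|x\circ y|$ at level $(\varepsilon_{xy},t)$. Put $(h_j,r_j)=(1,0)$ if $\pi_j=1$, and $(h_j,r_j)=(0,\pi_j)$ otherwise. This satisfies (III.7), so $\kappa(x)\le Cn$.

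2. In Procedure 1, at most $2\sum_jh_j$ coordinates have $h_j\ge1/2$. The others have $(1-h_j)^2>1/4$. So $|\pi(x)|\le2\kappa(x)+1$, and $\pi(x)$ serves $|x\circ y|$ at level $(4\varepsilon_{xy},t)$. It also serves every smaller weight vector. Apply Lemma 6. ∎

### APPENDIX H. PROOF OF THEOREM 11

*Proof:* 1. Suppose that $\pi$ serves $w$ at level $(\varepsilon',1)$ and that $\pi_j<1$ on a set $J$. With $W=\sum_Jw_j$, Cauchy–Schwarz gives $W^2\le\varepsilon'(W+\varepsilon'\sum_J\pi_j)$. Therefore

$$\sum_Jw_j\le\varepsilon'\Big(1+\sqrt{\textstyle\sum_J\pi_j}\Big).\tag{H.15}$$

2. Apply Theorem 8 with $y=x$, and write $L=Cn$ and $\varepsilon'=C\varepsilon$. By (H.15), each $x\in\mathcal D$ has squared norm at most $2\varepsilon'\sqrt L$ outside some set of at most $L$ coordinates. Hence
$$\max_{x\in\mathcal D}\ \min_{h\in[0,1]^p,\ \sum h_j\le L}\ \sum_j(1-h_j)x_j^2\le2\varepsilon'\sqrt L .$$

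3. The sum is affine in each of $h$ and $x\circ x$, and both range over compact convex sets. By the minimax theorem, one $h$ works for all $x$. The set $H=\{j:h_j\ge1/2\}$ then shows that $d_{2L}^2\le4\varepsilon'\sqrt L$. ∎

### APPENDIX I. PROOF OF THEOREM 12

*Proof:* 1. For part 1, let $L=Cn$ and $\varepsilon'=C\varepsilon$ be the bounds from Theorem 8. Let $x=z_1+\dots+z_{L+1}$, with disjoint supports and $N(x)\le1$. Some $z_i$ has a support $J$ with $\sum_J\pi_j(x)<1$.

Choose $y$ with $N^*(y)\le1$ and $z_i^Ty=N(z_i)$. By (H.15), $N(z_i)\le2\varepsilon'$. So $\theta_{L+1}(N)\le2\varepsilon'$, and the same argument applies to $N^*$.

2. For part 2, fix $x$ with $N(x)\le1$ and set $\varepsilon=6n^{-1/2}\sum_{i\le n}\theta_i(N)/\sqrt i$. We seek $r\ge0$ with $\sum_jr_j=2n$ such that
$$\Psi(r,y):=\sum_{w_j>0}\frac{w_j^2}{w_j+\varepsilon r_j}\le\varepsilon\quad\text{whenever }N^*(y)\le1.$$
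The function $\Psi$ is continuous and convex in $r$. By the minimax theorem, it suffices to show that $\varphi:=\min_rE\Psi(r,y)\le\varepsilon$ for each finitely supported random $y$ in the dual ball.

Take a minimizer $r$, and put $\beta_j=w_j/(w_j+\varepsilon r_j)$, with $\beta_j=0$ if $w_j=0$. The derivative of $E\Psi$ in $r_j$ is $-\varepsilon E\beta_j^2$. So $E\beta_j^2$ takes its largest value wherever $r_j>0$. As in (C.10),
$$2n\max_jE\beta_j^2=\sum_jr_jE\beta_j^2\le\varphi/\varepsilon.$$
Suppose that $\varphi>\varepsilon$. Then $\beta'=\sqrt{\varepsilon/\varphi}\,\beta\in[0,1]^p$ satisfies $E\beta_j'^2\le1/(2n)$ and $E\sum_j\beta'_jw_j>\varepsilon$.

3. For $0<u<1$, let $A_u=\{j:\beta'_j>u\}$ and $m=\lceil nu^2\rceil$. Then $P(j\in A_u)\le1/(2nu^2)$. Draw $m$ independent copies of $(y,A_u)$, and let $J_i$ consist of the indices that lie only in the $i$th set.

A given index avoids the other $m-1$ sets with probability at least $1/2$. The sets $J_i$ are disjoint, so the $i$th largest of the norms $N(x_{J_1}),\dots,N(x_{J_m})$ is at most $\theta_i(N)$. Thus
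$$\tfrac12E\sum_{j\in A_u}w_j\le\frac1m\,E\sum_{i\le m}N(x_{J_i})\le\frac1m\sum_{i\le m}\theta_i(N).$$
Each value of $m$ arises from an interval of $u$ of length at most $1/\sqrt{mn}$. Integrating over $u$, and using $\sum_{m\ge i}m^{-3/2}\le3/\sqrt i$, gives $E\sum_j\beta'_jw_j\le\varepsilon$. This contradicts step 2.

So the required $r$ exists, and $\pi_j=\min\{1,r_j\}$ serves every $|x\circ y|$ at level $(\varepsilon,1)$. Do the same for $N^*$, and let $\varepsilon$ now denote the larger of the two levels. By Lemma 6, $|\hat a-a|\le24\varepsilon$ with probability at least $3/4$. Note that $\varepsilon\ge n^{-1/2}$.

4. We now encode the entries. We have $E\sum_{U_j\le\rho_j}w_j/\rho_j\le1$. Except with probability $0.03$, this sum is at most $100$ and both lists have at most $300n$ entries. Truncate longer lists and omit zero coordinates. Replace each index by a shared hash of $C\log(2n)$ bits, so that a collision has probability at most $0.01$. Store the signs.

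The magnitude of a term of $\hat a$ is the larger of $(|x_j|/\pi_j)\,|y_j|$ and $|x_j|\,(|y_j|/\pi'_j)$. Each is a product of two factors, one known to each encoder. Let $\eta=10^{-5}n^{-3/2}$, and round the logarithms of the factors to $\eta A$ and $\eta A'$, with $A,A'$ integers.

It suffices to recover $A+A'$ when $e^{\eta(A+A')}\in[\eta,200]$, and to replace the product by zero otherwise. This changes $\hat a$ by less than $n^{-1/2}$. The window contains $R\le(2n)^C$ integers.

Take a shared uniform $\zeta\in[0,1)$, and store $A\zeta$ and $A'\zeta$ modulo $1$ to precision $\nu$. Accept an integer $l$ of the window if $l\zeta$ is within $2\nu$ of the sum of the stored numbers, modulo $1$. The true value is always accepted when it lies in the window. A wrong value is accepted with probability at most $8\nu$, because $(A+A'-l)\zeta$ is uniform modulo $1$.

With $\nu=1/(CnR)$, no test errs except with probability $0.01$. The total failure probability is below $1/3$, and each entry uses $C\log(2n)$ bits.

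5. For part 3, we use James's blocking argument [22]. Grouping $ml$ disjoint vectors into $m$ groups of $l$ gives $\theta_{ml}\le\theta_m\theta_l$. So $\theta_m\le1/2$ implies $\theta_i\le2i^{-1/\gamma_0}$, where $\gamma_0=\max\{3,\log_2m\}$. Then (III.8) is at most $Cn^{-1/\gamma_0}$. The final assertion follows from parts 1 to 3. ∎

### APPENDIX J. PROOF OF THEOREM 13

We hide a spike in Gaussian noise, as was done for moment estimation in [24].

*Proof:* 1. Repeat the sketch so that it has $k'\le Ck$ rows and failure probability at most $0.01$. Let $X=\sum_ig_iz_i$, with nonzero vectors $z_i$ and independent standard Gaussians $g_i$, scaled so that $EN(X)^2=1$. Then $N(X)\le10$ with probability at least $0.99$.

Fix $i$, let $z=z_i/N(z_i)$, and choose $y$ with $N^*(y)=z^Ty=1$. When $N(X)\le10$, both $X/40$ and $(X+30z)/40$ lie in the unit ball. Their inner products with $y$ are at most $1/4$ and at least $1/2$, respectively. So their sketches, taken together with $\omega$, are at total variation distance at least $0.96$.

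2. Let $Q$ be the orthogonal projection onto the row space of $S_\omega[z_1,z_2,\dots]$. The two sketches are the same function of $Qg$ and of $Q(g+30e_i/N(z_i))$. By Pinsker's inequality, their distance is at most $15\sqrt{EQ_{ii}}/N(z_i)$.

Hence $N(z_i)^2\le256\,EQ_{ii}$, and $\sum_iN(z_i)^2\le256k'$. This says that the Gaussian cotype 2 constant $C_2(N)$ is at most $16\sqrt{k'}$. The same holds for $N^*$.

3. Let $T_2(N)$ be the Gaussian type 2 constant and $K(N)$ the $K$-convexity constant. Kwapień's theorem [25] states that $D\le T_2(N)C_2(N)$. Moreover $T_2(N)\le K(N)C_2(N^*)$ and $K(N)\le C\ln2D$ [26]. Thus $D\le Ck\ln2D$.

For $\ell_\alpha$, apply step 2 to the basis vectors of $\ell_\gamma$, using $E\|g\|_\gamma^2\le\gamma p^{2/\gamma}$. ∎
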